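# One-Way Links in the Consensus Decision Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of deciding whether a consensus system that switches between two $n\times n$ stochastic matrices converges for every switching sequence. Chevalier, Hendrickx and Jungers solved it in singly exponential time, and in polynomial time when every link of both matrices is two-way. We determine how many one-way links the polynomial case can tolerate.

With one one-way link, the problem can be solved in $O(n^4)$ operations, and the shortest non-converging period is $\Theta(n)$ in the worst case. With two one-way links, the problem is PSPACE-complete, and the shortest non-converging period is $2^{\Theta(n)}$ in the worst case. Under the Exponential Time Hypothesis, no $2^{o(n)}$ algorithm exists in this second case.

## 1 Introduction

In a consensus system, each agent repeatedly replaces its value by a weighted average of the values of the agents it listens to. The weights form a stochastic matrix, which may change at every step. When we only know a finite set containing these matrices, we would like to decide whether agreement is guaranteed.

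The question goes back to the work of Wolfowitz [11] and Paz [10] on inhomogeneous Markov chains. Blondel and Olshevsky [1] proved that it is NP-hard for two matrices, and also for three undirected matrices. Chevalier, Hendrickx and Jungers [3] gave an algorithm that uses $O(3^nmn^2)$ operations for $m$ matrices. They also proved that two undirected matrices $A,B$ can be handled in polynomial time, because only $A$, $B$ and $AB$ need to be tested. They later showed that the shortest non-converging period can be exponential, using exponentially many matrices [5], and that the existence of one converging sequence is decidable in polynomial time for stochastic matrices [4].

The two algorithms of [3] leave a wide gap. The fast one requires all communication to be reciprocal, and a single failed transmitter is enough to violate this hypothesis. One could hope that the problem stays easy when few links are one-way, or at least that it can then be solved in subexponential time.

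In this article, we show that the polynomial case extends to one one-way link and, unless P = PSPACE, not to two. For sets of two stochastic matrices, the situation is as follows.

| One-way links in the two matrices together | Shortest non-converging period, worst case | Decision problem |
|---|---|---|
| 0 | at most 2 [3] | polynomial [3] |
| 1 | $\Theta(n)$ | $O(n^4)$ operations |
| 2 | $2^{\Theta(n)}$ | PSPACE-complete |

The bounds on the periods are unconditional. The last row holds whether the two links belong to the same matrix or to different ones. Under the Exponential Time Hypothesis (ETH) [8], we also exclude running time $2^{o(n)}$ in that row. The general algorithm of [3] is then optimal up to the constant in the exponent, on inputs that are two links away from the polynomial case. To our knowledge, the best previous complexity lower bound for two matrices was the NP-hardness result of [1], which does not restrict the number of one-way links.

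Our positive result builds on the cancellation of squares used in [3]. A related contrast between two and three undirected graphs was found by Condon and Hernek [6] for cover times. The counter in Section 6 is a standard device from the study of regular expressions [9]. The main new steps are a cancellation rule that survives one one-way link, and a simulation of any nondeterministic automaton that uses only two such links and has linear size over a fixed alphabet.

### 1.1 Outline

Section 2 states the problem. Section 3 gives the algorithm for one one-way link. Section 4 introduces an auxiliary system, called a shuttle, and encodes it in two stochastic matrices at the cost of one one-way link. In Section 5, we use shuttles to prove that the test of Section 3 needs products of linear length, and to simulate automata with a second one-way link. Section 6 derives the lower bounds.

## 2 Problem Setting

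Let $A$ and $B$ be $n\times n$ stochastic matrices. We study the system
$$x(t+1)=M_t\,x(t),\qquad M_t\in\{A,B\}.$$

**Problem 1.** Does $x(t)$ converge to a multiple of $\mathbf 1$ for every initial condition and every sequence $(M_t)$?

If so, $\{A,B\}$ is called a *consensus set*.

A *link* of a matrix $M$ is a pair of agents $(i,j)$ with $M_{ij}>0$. It is *two-way* if $(j,i)$ is also a link of $M$, and *one-way* otherwise. In particular, loops are two-way. A matrix is *undirected* if it has no one-way link. We write $M\preceq M'$ if every link of $M$ is a link of $M'$. If every agent has a two-way link in $M$, then $I\preceq M^2$.

We identify a word over $\{A,B\}$ with the product of its letters from left to right. For a set $S$ of agents, $S\cdot M$ is the set of all $j$ such that $(i,j)$ is a link of $M$ for some $i\in S$. Thus $S\cdot w$ is obtained by following links along the letters of $w$. An infinite word *separates* two nonempty sets $S,T$ if $S\cdot w$ and $T\cdot w$ are disjoint for each of its prefixes $w$. Once these images meet, they meet at all later times.

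A stochastic matrix is *SIA* if its powers converge to a matrix of rank one. We call *witness* a nonempty product of $A$ and $B$ that is not SIA. The length of a shortest witness is the shortest period of a non-converging switching sequence. We use the following known facts.

**Lemma 1.**

(a) A stochastic matrix is SIA if and only if one of its powers has a positive column [2, Proposition 1]. Equivalently, its graph has a unique closed strongly connected class, and this class is aperiodic.

(b) A finite set of stochastic matrices is a consensus set if and only if all its products are SIA [11]. This holds if and only if no infinite word separates two nonempty sets [1, Lemma 2.8].

If a product of stochastic matrices has a factor with a positive column, then it has a positive column too. By (a), the SIA property is therefore preserved by adding links and by cyclic shifts of a product, and $M$ is SIA if and only if $M^2$ is. By (b) applied to a single matrix, a product $w$ is a witness if and only if $www\cdots$ separates two nonempty sets.

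## 3 Sets with one one-way link

In this section, we prove that a linear number of products suffices to decide Problem 1 when there is one one-way link. We work under a more general assumption.

**Assumption 1.** The matrix $A$ is undirected, and the set of one-way links of $B$ is a Cartesian product $U\times W$.

Up to exchanging $A$ and $B$, this covers every pair with at most one one-way link. It also allows any number of one-way links in $B$ with a common first agent, or with a common second agent.

### 3.1 Words as walks on a line

Label the edge $\{h,h+1\}$ of the integer line by $A$ if $h$ is even and by $B$ if $h$ is odd. Each integer has one edge of each label, so a word traces a walk from any starting point. An *excursion* is a nonempty word whose walk is at its starting point at the beginning, at the end, and at no other time.

If all links are two-way, a path in the network can be retraced when the walk turns back. A one-way link cannot be retraced. The next lemma shows that we can nevertheless return to its endpoint at the right time.

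**Lemma 2.** Under Assumption 1, we have $v\in v\cdot e$ for every $v\in W$ and every excursion $e$ that begins with $B$.

*Proof.* Choose a sequence of agents $(s_k)_{-p\le k\le q}$ with $s_0=v$, in which $(s_k,s_{k+1})$ is a two-way link of $A$ for even $k$ and of $B$ for odd $k$. Repetitions are allowed. We extend it as far as possible in both directions, so $p$ and $q$ may be infinite.

Since $A$ is undirected and stochastic, we have $q\ge1$, and the sequence can only stop at an agent with no two-way link in $B$. Such an agent belongs to $U$. Hence each finite end of the sequence has a $B$-link to $v$.

Start the walk of $e$ at $0$. It stays in the negative integers until its last step, which goes from $-1$ to $0$. We move a token along links of the network, starting from $v$, as follows.

Initially, place $s_k$ at the integer $k$, so that the sequence covers the interval $J=[-p,q]$. While the walk stays in the covered interval, the token is at the agent placed at the position of the walk. When the walk steps out, the step has label $B$ and the token is at an end of the sequence. We then send the token to $v$ and place the sequence anew: $s_0$ is at the new position of the walk, and $s_1,s_2,\dots$ follow in the direction of the step. This placement again respects the labels.

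If the walk never leaves $J$, the token ends at $s_0=v$. Otherwise $p$ is finite and the first exit is downward. There are two cases.

- If $q=\infty$, the covered interval becomes $(-\infty,-1]$. The walk leaves it exactly at its last step.
- If $q$ is finite, each exit translates the covered interval by $q+1$ in the direction of the step. The intervals $J-k(q+1)$ with $k\ge1$ contain only negative integers, and $J-(q+1)$ ends at $-1$. The covered interval can thus return to $J$ only by a step from $-1$ to $0$, which is the last step.

In both cases the last step is an exit, and it sends the token to $v$. ∎

**Lemma 3.** Suppose that Assumption 1 holds, and that the walk of a word $w$ starts at one end of the interval it visits and finishes at the other. Let $w^\circ$ be the alternating word read along this interval in the same direction. Then $w^\circ\preceq w$.

*Proof.* Number the points of the interval $0,\dots,H$, beginning with the start of the walk. Let $x_0,\dots,x_H$ be a path in the network that reads $w^\circ$. We claim that $x_h\in x_h\cdot e$ for every excursion $e$ from $h$ that stays in $[0,h]$.

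For $h=0$ there is no such excursion. Let $h\ge1$. If $(x_{h-1},x_h)$ is a one-way link, then $x_h\in W$ and $e$ begins with $B$, so Lemma 2 applies. Otherwise, $e$ consists of a step to $h-1$, some excursions from $h-1$ inside $[0,h-1]$, and a step back to $h$. We follow the link to $x_{h-1}$, use the induction hypothesis, and follow the link back. This proves the claim.

Now cut $w$ at the first visits to $1,\dots,H$. This shows that $w$ is obtained from $w^\circ$ by inserting, at each point $h$, excursions inside $[0,h]$. Hence $x_H\in x_0\cdot w$. ∎

### 3.2 The test

Let $F=AB$ and $P_j=BF^j$. Lemma 3 will reduce Problem 1 to $A$, $F$ and the products $P_j$. We first bound the values of $j$ that matter.

**Lemma 4.** Under Assumption 1, if $F$ is SIA, then $P_j$ is SIA for every $j\ge4n$.

*Proof.* Take a shortest cycle $x_0,x_1,\dots,x_p=x_0$ in the closed class of $F$. Choose agents $y_i$ such that $(x_{i-1},y_i)$ is a link of $A$ and $(y_i,x_i)$ is a link of $B$.

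If $(y_i,x_i)$ and $(y_k,x_k)$ were both one-way for some $i<k$, then $(y_k,x_i)\in U\times W$ would close a shorter cycle. After renumbering, only $(y_p,x_0)$ can be one-way. Therefore
$$x_0\in x_i\cdot(BA)^i\qquad(0\le i<p).$$

Fix $y\in x_0\cdot B$, and let $D$ be the set of integers $0\le d\le3n$ with $x_0\in y\cdot F^d$. We have $P_j=(BA)^iBF^{j-i}$, and $j-i\ge d$ for $i<p$ and $d\in D$. With indices modulo $p$, we obtain
$$x_{j-i-d}\in x_i\cdot P_j,\qquad\text{and hence}\qquad x_{i+d-d'}\in x_i\cdot P_j^2\quad(d,d'\in D).\tag{1}$$

The set $D$ contains some $d_0<n$. It also contains $d_0+\ell$ whenever $F$ has a closed walk of length $\ell<2n$ through $x_0$.

These lengths $\ell$ have greatest common divisor $1$. Indeed, call it $g$, and let $f(x)$ be the distance from $x_0$ to $x$. For a link $(x,x')$ of the closed class, append a shortest return from $x'$ to $x_0$ to the walks of lengths $f(x)+1$ and $f(x')$ that end at $x'$. This gives $f(x')\equiv f(x)+1\pmod g$. So $g$ divides all cycle lengths of the class, which is aperiodic.

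By (1), the agents $x_i$ have loops in $P_j^2$ and are all reachable from one another in its graph. Moreover, every agent has a $P_j$-link to some $x_i$: after the initial $B$, go to $x_0$ in fewer than $n$ steps of $F$ and then follow the cycle. Thus every agent reaches $x_0$ in the graph of $P_j^2$. As $x_0$ has a loop, some power of $P_j^2$ has a positive column. ∎

**Theorem 1.** Under Assumption 1, $\{A,B\}$ is a consensus set if and only if the matrices
$$A,\qquad AB,\qquad B(AB)^j\quad(0\le j<4n)$$
are all SIA. In particular, a shortest witness, if there is one, has length less than $8n$, and Problem 1 can be decided in $O(n^4)$ operations.

*Proof.* The condition is necessary by Lemma 1. Suppose that it holds. By Lemma 4, every $P_j$ is SIA. We prove that every nonempty word $w$ is SIA. After squaring, we can assume that $w$ has even length. If its walk from $0$ ends at $\Delta$, then the walk of $w^k$ ends at $k\Delta$.

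Suppose that $\Delta\ne0$. The walk of $w^k$ visits an interval of length at least $k$, and some factor of $w^k$ runs from one end of this interval to the other. By Lemma 3, this factor contains all the links of an alternating word of length at least $k$. Since $F$ is SIA, this alternating word has a positive column for large $k$. So does $w^k$.

Suppose that $\Delta=0$. A cyclic shift of $w$ can be written $w_1w_2$, where $w_1$ runs from the lowest point of the walk to the highest and $w_2$ runs back. By Lemma 3, $w_1^\circ w_2^\circ\preceq w_1w_2$, and $w_2^\circ$ is the mirror image of $w_1^\circ$. If $w_1^\circ=A$, their product is $A^2$, which is SIA. Otherwise $w_1^\circ=A^\alpha P_jA^\beta$ with $\alpha,\beta\in\{0,1\}$. Then a cyclic shift of $w_1^\circ w_2^\circ$ is
$$A^{2\alpha}P_jA^{2\beta}P_j\succeq P_j^2,$$
and $w$ is again SIA.

The graphs of the listed matrices are obtained with $O(n)$ Boolean matrix products. Each of them is tested by a graph search, using Lemma 1(a). ∎

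## 4 From shuttles to matrices

We now prepare the lower bounds. A direct construction is awkward, because the graph of an undirected matrix in a consensus set must be connected. Information sent along useful links then also leaks along the links that provide this connectivity. In this section, we collect all these leaks in a single one-way link. This lets us work with a system in which information can simply disappear.

**Definition 1 (Shuttle).** A *shuttle* consists of a finite set $Q$, two binary relations $a$ and $b$ on $Q$, a *source* $c\in Q$ and a *trap* $z\in Q\setminus\{c\}$. An infinite sequence of *moves* $\mathsf f$ (forward) and $\mathsf r$ (reverse) defines the sets $X_0=\{c\}$ and
$$X_{t+1}=\begin{cases}\{c\}\cup X_t\,a\,b&\text{if the next move is }\mathsf f,\\ \{c\}\cup X_t\,b&\text{if the next move is }\mathsf r,\end{cases}$$
where $Xa$ denotes the image of $X$ under $a$. The sequence is *safe* if no $X_t$ contains $z$.

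We call the pairs of $a$ and $b$ links, and define one-way links as for matrices. An element of $Q$ need not have any link.

**Proposition 1.** From a shuttle, one can construct in polynomial time two stochastic matrices $A,B$ with $n=5|Q|+7$ and the following properties.

1. $A$ has as many one-way links as $a$, and $B$ has one more than $b$.
2. If the shuttle has a safe sequence, then $\{A,B\}$ is not a consensus set.
3. If $\{A,B\}$ has a witness of length $p$, then the shuttle has a safe periodic sequence of period at most $p$.

*Proof.* **Construction.** The agents are five copies $x^{(1)},\dots,x^{(5)}$ of each $x\in Q$, together with $g_0,\dots,g_5$ and $u$. Let
$$H_A=\{u,g_1,g_3,g_5\},\qquad H_B=\{g_0,g_2,g_4\}.$$
The links are listed below. A dash denotes a two-way link, and $x$ ranges over $Q$.

| Links of $A$ | Links of $B$ |
|---|---|
| $x^{(1)}-x^{(2)}$, $\ x^{(3)}-x^{(4)}$ | $x^{(2)}-x^{(3)}$, $\ x^{(4)}-x^{(5)}$ |
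| $(x^{(5)},y^{(5)})$ for $(x,y)\in a$ | $(x^{(1)},y^{(1)})$ for $(x,y)\in b$ |
| $x^{(2)}-g_1$, $\ x^{(4)}-g_3$, $\ x^{(5)}-g_5$ | $x^{(1)}-g_0$, $\ x^{(3)}-g_2$, $\ x^{(5)}-g_4$ |
| $u-g_0$, $\ g_1-g_2$, $\ g_3-g_4$ | $g_0-g_1$, $\ g_2-g_3$, $\ g_4-g_5$ |
| all pairs in $H_A$, loops included | all pairs in $H_B$, loops included |
| $z^{(1)}-h$ for $h\in H_A$ | the one-way link $(u,c^{(3)})$ |

Every agent has an outgoing link in each matrix, and we give equal weights to these links. Property 1 is immediate.

For $Y\subseteq Q$, write $Y^+=Y\cup\{c\}$ and $Y^{(k)}=\{x^{(k)}:x\in Y\}$. Define
$$\Phi_0(Y)=Y^{(1)}\cup\{g_0\},\qquad \Phi_1(Y)=(Y^+)^{(3)},\qquad \Phi_2(Y)=(Y^+)^{(5)},$$
$$\Phi_3(Y)=Y^{(4)}\cup\{g_4\},\qquad \Phi_4(Y)=Y^{(2)}\cup\{g_2\}.$$
Sets with different indices are disjoint. With $F=AB$, the table gives
$$\begin{aligned}
\Phi_0(Y)\cdot F&=\Phi_1(Y)\ \ \text{if } z\notin Y, &\qquad \Phi_1(Y)\cdot F&=\Phi_2(Y),\\
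\Phi_2(Y)\cdot F&=\Phi_3(Y^+a), & \Phi_3(Y)\cdot F&=\Phi_4(Y),\\
\Phi_4(Y)\cdot F&=\Phi_0(Yb), &&\\
\Phi_1(Y)\cdot B&=\Phi_4(Y^+), & \Phi_2(Y)\cdot B&=\Phi_3(Y^+).
\end{aligned}\tag{2}$$
In the first five identities, the sets obtained after the letter $A$ are respectively
$$Y^{(2)}\cup\{u\},\quad (Y^+)^{(4)},\quad (Y^+a)^{(5)}\cup\{g_5\},\quad Y^{(3)}\cup\{g_3\},\quad Y^{(1)}\cup\{g_1\}.$$

**Property 2.** Take a safe sequence, and replace each $\mathsf f$ by $F^5$ and each $\mathsf r$ by $BF^3$. By (2), the word replacing the next move sends the pair $\{\Phi_1(X_t),\Phi_2(X_t)\}$ to $\{\Phi_1(X_{t+1}),\Phi_2(X_{t+1})\}$. The resulting infinite word separates $\{c^{(3)}\}$ and $\{c^{(5)}\}$.

**Property 3.** In the graph of $A$, every agent reaches $u$, which has a loop. So $A$ is SIA and every witness contains $B$. We also have $I\preceq A^2$. We can therefore shift the witness so that it ends with $B$ and delete its factors $AA$. We obtain a witness $w$ made of $N\le p$ *blocks*, each equal to $F$ or to $B$. The word $www\cdots$ separates two sets. Let $S_t$ and $T_t$ be their images after $t$ blocks.

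We call *clock agents* the five agents
$$k_0=g_0,\quad k_1=c^{(3)},\quad k_2=c^{(5)},\quad k_3=g_4,\quad k_4=g_2,$$
with indices modulo $5$. They satisfy
$$k_{i+1}\in k_i\cdot F,\qquad k_{-i}\in k_i\cdot B.\tag{3}$$

Every agent reaches a clock agent within three blocks, whatever these blocks are. Indeed:

- the agents of $H_A$ and the agents $x^{(5)}$ reach one with either block;
- for $x^{(3)}$ and $x^{(4)}$, one block leads to a clock agent and the other to $x^{(5)}$;
- for $x^{(1)}$ and $x^{(2)}$, one block leads to a clock agent and the other to $x^{(3)}$.

By (3), the numbers of clock agents in $S_t$ and in $T_t$ never decrease. After discarding some copies of $w$, both numbers are positive and constant. Each block then acts on these clock agents exactly by the permutation in (3). We choose the names so that $S_t$ has at most two clock agents.

*Claim. Just before a block $B$, neither set contains $k_0$, $k_3$ or $k_4$.*

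These three agents form $H_B$. If one set contains one of them, it contains all three after the block. The clock agents of the other set are then among $k_1,k_2$ after the block, and so among $k_4,k_3$ before it. But then the other set also contains $H_B$ after the block, a contradiction. This proves the claim.

Follow one clock agent $k_{\varphi(t)}\in S_t$ along (3). By the claim, a block $B$ occurs only when $\varphi(t)\in\{1,2\}$. Between consecutive zeros, $\varphi$ thus follows one of three routes, where unmarked arrows are blocks $F$:
$$0\to1\to2\to3\to4\to0,\qquad 0\to1\xrightarrow{B}4\to0,\qquad 0\to1\to2\xrightarrow{B}3\to4\to0.$$
Read the first route as $\mathsf f$ and the other two as $\mathsf r$. This defines a sequence of moves, with sets $X_i$. The pair $(t\bmod N,\varphi(t))$ evolves by a permutation, and at most $N$ such pairs have $\varphi=0$. The sequence of moves is therefore periodic, with period at most $N$.

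Let $t_0<t_1<\cdots$ be the zeros of $\varphi$. We prove by induction that $S_{t_i}\supseteq\Phi_0(Y_i)$ for some $Y_i$ with $Y_i^+=X_i$, and that $z\notin X_i$. We start with $Y_0=\emptyset$. The block after time $t_i$ is $F$. If $z\in Y_i$, then
$$S_{t_i+1}\supseteq z^{(1)}\cdot F\supseteq H_A\cdot B=\{k_0,k_1,k_3,k_4\},$$
which contains too many clock agents. So $z\notin X_i$. Following the route with (2) gives the statement for $i+1$, with $Y_{i+1}=X_iab$ or $Y_{i+1}=X_ib$ according to the move. The sequence is thus safe. ∎

## 5 Two families of shuttles

We build shuttles from two kinds of parts. A *station* is a pair of elements, a left port $\lambda$ and a right port $\rho$, with a two-way $a$-link between them. A *siding* is an element with no $a$-link. To *join* two elements is to put a two-way $b$-link between them. The trap has no $a$-link.

It helps to see $X_t$ as a set of tokens. In a move $\mathsf f$, a token crosses its station and leaves by the opposite port, while tokens on sidings disappear. In a move $\mathsf r$, a token leaves from the port or siding where it stands. A token that leaves an element is copied along all its outgoing $b$-links.

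### 5.1 A timer

A *timer of length $K$* has stations $(\lambda'_q,\rho'_q)$ for $0\le q\le K$ and a siding $y_*$. Its source is $c=\lambda'_0$. We join $\rho'_q$ to $\lambda'_{q+1}$ for $q<K$, we join $\rho'_K$ to $z$, and we join $y_*$ to both $\lambda'_0$ and $\rho'_0$. The rest of the shuttle will be attached only at $y_*$ and $z$.

**Lemma 5.** In a shuttle with a timer of length $K$:

(a) $y_*\in X_t$ for all $t\ge1$;

(b) every safe sequence contains infinitely many moves $\mathsf r$;

(c) along a sequence $\mathsf f\,\mathsf r\mathsf f^{\ell_1}\mathsf r\mathsf f^{\ell_2}\cdots$ with $\ell_{2i-1}=\ell_{2i}<K$ for all $i$, the first token to reach $z$, if there is one, does not come from $\rho'_K$.

*Proof.* Both moves send $c$ to $y_*$, and $K+1$ consecutive moves $\mathsf f$ send $c$ to $z$. This gives (a) and (b).

For (c), consider a point on the integer line that starts at $0$, facing upward. At each move it takes a unit step, after turning around if the move is $\mathsf r$. Along the given sequence, it stays in $[1-K,1]$. Consider a token that reaches $z$ from $\rho'_K$. Since its last visit to station $0$, it has moved by one station per move and has turned exactly at the moves $\mathsf r$. The point must then have made a displacement of $K+1$, which is impossible. ∎

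### 5.2 Long witnesses with one one-way link

Our first family shows that the length of the products in Theorem 1 is optimal up to a constant factor.

**Proposition 2.** For every $\ell\ge1$, there is a pair of stochastic matrices of size $n=O(\ell)$, with exactly one one-way link, that is not a consensus set and has no witness of length at most $\ell$.

*Proof.* Take a timer of length $\ell+1$ and stations $(\lambda_p,\rho_p)$ for $0\le p\le\ell$. Join $y_*$ to $\lambda_0$, and $\rho_{p-1}$ to $\lambda_p$ for $1\le p\le\ell$. Add a siding $y_0$ joined to $y_*$ and $z$. For $1\le p<\ell$, add a siding $y_p$ joined to $\rho_{p-1}$ and $z$. This shuttle has no one-way link.

Any move $\mathsf r$ after the first move puts tokens on $\lambda_0$ and $y_0$. After $p<\ell$ further moves $\mathsf f$, there is a token on $y_p$, and a move $\mathsf r$ would send it to $z$. By Lemma 5(b), every safe periodic sequence has period larger than $\ell$.

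On the other hand, the sequence $\mathsf f\,\mathsf r\mathsf f^\ell\mathsf r\mathsf f^\ell\cdots$ is safe. Just after each $\mathsf r$, the tokens outside the timer are on $\lambda_0$, $y_0$ and possibly $\rho_{\ell-1}$. After $\ell$ moves $\mathsf f$, the token from $\rho_{\ell-1}$ has returned to $y_*$, and the only token outside the timer is on $\lambda_\ell$. The next $\mathsf r$ restores the previous situation. The timer does not reach $z$, by Lemma 5(c). We conclude with Proposition 1. ∎

### 5.3 Simulating an automaton

Let $\mathcal M$ be a nondeterministic automaton with states $1,\dots,m$, alphabet $\{1,\dots,s\}$, transition function $\delta$ and set of initial states $I$. An infinite word $\sigma_1\sigma_2\cdots$ *avoids* $\mathcal M$ if $\mathcal M$ accepts none of its finite factors. Equivalently, none of the sets
$$I_0=I,\qquad I_t=I\cup\delta(I_{t-1},\sigma_t)$$
contains a final state. The word is *doubled* if $\sigma_{2i-1}=\sigma_{2i}$ for all $i$. After adding two isolated non-final states, we can assume that $m\ge2$ and $1,m\in I$.

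In our second family, states are encoded by positions on a line of stations, and letters by the numbers of moves between reversals. All tokens cross the same one-way link, at different times. At the next reversal, the position of a token identifies both its state and the letter. The one-way link then erases the copies that retrace their path.

**Proposition 3.** From $\mathcal M$, one can construct in polynomial time a shuttle with $O(sm)$ elements and exactly one one-way link, which can be put in either $a$ or $b$, such that:

1. if a doubled word avoids $\mathcal M$, then the shuttle has a safe sequence;
2. if the shuttle has a safe periodic sequence of period $p$, then a periodic word of period at most $p$ avoids $\mathcal M$.

*Proof.* **Construction.** Let $L=2(s+1)m$. Take a timer of length $2L$ and stations $(\lambda_q,\rho_q)$ for $-L<q\le L$. Join $\rho_{q-1}$ to $\lambda_q$ for consecutive stations. Then remove either the $b$-link $(\lambda_1,\rho_0)$ or the $a$-link $(\rho_0,\lambda_0)$. This creates the one-way link. Complete the shuttle as follows.

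- Join $z$ to $\rho_L$ and to every $\lambda_q$ with $q\le0$.
- Join $y_*$ to $\lambda_{i-L}$ for every $i\in I$.
- For $1\le q\le L$, add a siding $y_q$ joined to $\rho_{q-1}$.
- If $q=2\sigma m+i$ for a letter $\sigma$ and a non-final state $i$, join $y_q$ to $\lambda_{j-L}$ for every $j\in\delta(i,\sigma)$. Join every other $y_q$ to $z$.

**Property 2.** Take a safe periodic sequence. By Lemma 5(b), from some move after the first it has the form $\mathsf r\mathsf f^{\ell_1}\mathsf r\mathsf f^{\ell_2}\cdots$. By Lemma 5(a), each of these moves $\mathsf r$ puts a token on $\lambda_{i-L}$ for every $i\in I$.

Consider any token on $\lambda_{i-L}$, with $1\le i\le m$, at the start of $\mathsf f^{\ell_t}$. Let $q=\ell_t+i-L$. If $q>L$, the token reaches $z$ through $\rho_L$. If $q\le0$, it ends on $\lambda_q$, and the next $\mathsf r$ sends it to $z$. So $1\le q\le L$, and a copy of the token ends on $y_q$. Safety then forces $q$ to lie in one of the intervals
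$$[2\sigma m+1,\ 2\sigma m+m],\qquad 1\le\sigma\le s.$$

Apply this to $i=1$ and $i=m$. The two values of $q$ differ by $m-1$, whereas points in different intervals differ by at least $m+1$. They are therefore the two ends of one interval, and
$$\ell_t=L+2\sigma_tm\tag{4}$$
for some letter $\sigma_t$.

Every token on $\lambda_{i-L}$ now has a copy that ends on $y_{2\sigma_tm+i}$. Hence $i$ is not final, and the next $\mathsf r$ puts a token on $\lambda_{j-L}$ for all $j\in\delta(i,\sigma_t)$. By induction, $\lambda_{i-L}$ is occupied at the start of $\mathsf f^{\ell_t}$ for all $i\in I_{t-1}$, and $I_{t-1}$ has no final state. The word $\sigma_1\sigma_2\cdots$ avoids $\mathcal M$, and its period is at most that of the moves.

**Property 1.** Let $\sigma_1\sigma_2\cdots$ be a doubled word that avoids $\mathcal M$. Define $\ell_t$ by (4), so that $L<\ell_t<2L$, and use the sequence $\mathsf f\,\mathsf r\mathsf f^{\ell_1}\mathsf r\mathsf f^{\ell_2}\cdots$. By Lemma 5(c), the first token to reach $z$ cannot come from the timer.

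We prove by induction that, just after the $t$-th move $\mathsf r$, the tokens outside the timer occupy the ports $\lambda_{i-L}$ with $i\in I_{t-1}$, some ports $\rho_q$ with $1\le q<L$, and nothing else. This holds for $t=1$.

During the next $\ell_t$ moves, the tokens on right ports travel to the left. They disappear at the one-way link within $L$ moves, without leaving through any $\lambda_q$ with $q\le0$. The tokens on left ports travel to the right. Their copies on sidings disappear at the following move $\mathsf f$. No token leaves the timer during these moves.

At the end, the tokens outside the timer are exactly on $\lambda_q$ and $y_q$ for $q=2\sigma_tm+i$ with $i\in I_{t-1}$. All these $q$ satisfy $2\le q\le L$, and none of these $i$ is final. The next $\mathsf r$ sends these tokens to the ports $\rho_{q-1}$ and to the ports $\lambda_{j-L}$ with $j\in\delta(I_{t-1},\sigma_t)$. The siding $y_*$ adds the ports $\lambda_{i-L}$ with $i\in I$. This completes the induction, and no token reaches $z$. ∎

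## 6 Sets with two one-way links

It remains to choose the automaton. We start from *universality*, the problem of deciding whether a nondeterministic automaton accepts every finite word.

**Lemma 6.** Fix an alphabet $\Sigma$. From a nondeterministic automaton $\mathcal N$ over $\Sigma$ with $m$ states, one can construct in polynomial time an automaton $\mathcal M$ with $O(m)$ states and $|\Sigma|+3$ letters such that:

1. if $\mathcal N$ is not universal, then a doubled word avoids $\mathcal M$;
2. if a word of period $p$ avoids $\mathcal M$, then $\mathcal N$ is not universal and $p\ge2^m$.

*Proof.* Add a blank and two bits $0,1$ to $\Sigma$. A *record* is a letter of $\Sigma$ or a blank, followed by $m$ bits. These bits are read as a counter, least significant bit first. We first construct an automaton $\mathcal M_0$ that detects three kinds of factors.

- *Format errors.* These are $m+1$ consecutive bits, or two non-bits with fewer than $m$ bits between them. Counting to $m+1$ takes $O(m)$ states.
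- *Counter errors.* The counter of a record is not that of the previous record plus one, modulo $2^m$. The automaton reads a non-bit and keeps track of the carry. It guesses a bit, remembers the value this bit should have in the next record, and finds a different value $m+1$ positions later. This takes $O(m)$ states.
- *Accepted rounds.* A round consists of the records after a zero counter, up to and including the next zero counter. It is accepted if its letters from $\Sigma$ form a word accepted by $\mathcal N$. The automaton simulates $\mathcal N$, skips blanks and bits, and remembers whether the current counter contains a $1$. This again takes $O(m)$ states.

If $\mathcal N$ is not universal, the subset construction gives a rejected word of length less than $2^m$. Pad it with blanks to length $2^m$, and repeat it in every round with a correct counter. The resulting infinite word avoids $\mathcal M_0$.

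Conversely, an infinite word that avoids $\mathcal M_0$ is, after at most $m$ letters, a sequence of records with a correct counter. Each of its rounds gives a word rejected by $\mathcal N$. It also contains all $2^m$ strings of $m$ bits, so any period of it is at least $2^m$.

Finally, let $\mathcal M$ accept the words obtained from those accepted by $\mathcal M_0$ by inserting one arbitrary letter between every two consecutive letters. This takes $O(m)$ states. Doubling each letter of a word that avoids $\mathcal M_0$ gives a word that avoids $\mathcal M$. If a word of period $p$ avoids $\mathcal M$, its letters in odd positions form a word of period at most $p$ that avoids $\mathcal M_0$. ∎

**Theorem 2.** Consider pairs of $n\times n$ stochastic matrices in either of the following classes:

- $A$ is undirected and $B$ has exactly two one-way links;
- $A$ and $B$ have exactly one one-way link each.

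In each class, the following statements hold.

1. Problem 1 is PSPACE-complete.
2. Unless ETH fails, Problem 1 cannot be decided in time $2^{o(n)}$ times a polynomial in the input size.
3. There is a constant $\gamma>0$ such that, for infinitely many $n$, some pair is not a consensus set but has no witness of length less than $2^{\gamma n}$.

*Proof.* Given an automaton $\mathcal N$ with $m$ states over a fixed alphabet, apply Lemma 6, Proposition 3 and Proposition 1 in this order. We obtain in polynomial time a pair $\{A,B\}$ with $n=O(m)$. It belongs to the first class if the one-way link of the shuttle is put in $b$, and to the second if it is put in $a$.

If $\mathcal N$ is not universal, a doubled word avoids $\mathcal M$. The shuttle then has a safe sequence, and $\{A,B\}$ is not a consensus set. Conversely, a witness of length $p$ gives a safe sequence of period at most $p$, and hence a word of period at most $p$ that avoids $\mathcal M$. Then $\mathcal N$ is not universal and $p\ge2^m$. Thus
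$$\{A,B\}\text{ is a consensus set}\iff\mathcal N\text{ is universal},$$
and every witness has length at least $2^m$.

Statement 3 follows by taking automata $\mathcal N$ with no final state.

Universality over a binary alphabet is PSPACE-complete [9], which gives the hardness in statement 1. For membership, a separating word exists if and only if some nonempty word maps a pair of disjoint nonempty sets to itself. Such a word can be guessed letter by letter in linear space, and Savitch's theorem applies.

For statement 2, we use the fact that universality has no $2^{o(m)}$ algorithm under ETH (see [7]). We recall the reason. Given a graph on the vertices $1,\dots,k$, consider the words over $\{1,2,3\}$ that have length different from $k$, or have equal letters at the two ends of some edge. They are accepted by an automaton with $O(k)$ states, which counts up to the first end of an edge, stores the letter, and counts down to the second end. This automaton is universal if and only if the graph is not 3-colorable. Under ETH, 3-colorability cannot be decided in time $2^{o(k)}$ [8]. Since $n=O(k)$, the statement follows. ∎

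By [3], a shortest witness always has length less than $3^n$. Statement 3 therefore gives the order $2^{\Theta(n)}$ announced in the introduction.

The polynomial test of [3] uses undirectedness only through the fact that $A^2$ and $B^2$ have positive diagonals. In our hard instances, every agent has a two-way link in $A$, and every agent except $u$ has one in $B$. So this hypothesis cannot be relaxed either: Problem 1 is PSPACE-complete when exactly one of the $2n$ diagonal entries of $A^2$ and $B^2$ is zero.

## 7 Conclusion

We have located the limit of the polynomial case of the consensus decision problem for two stochastic matrices, measured by the number of one-way links. With one such link, the three test products of [3] no longer suffice, but linearly many products of linear length do. With two, the problem is PSPACE-complete and shortest witnesses can have exponential length.

We have not tried to optimize the constant $\gamma$, and the best exponential base for a fixed number of one-way links remains open. Our hard instances also contain agents of large degree. It would be interesting to know whether two one-way links still make the problem hard when the degrees are bounded.

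## References

[1] V. D. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM J. Control Optim.* 52(5), 2707–2726, 2014. arXiv:1202.3167.

[2] P.-Y. Chevalier, V. V. Gusev, R. M. Jungers and J. M. Hendrickx. Sets of stochastic matrices with converging products: bounds and complexity. arXiv:1712.02614, 2017.

[3] P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers. Efficient algorithms for the consensus decision problem. *SIAM J. Control Optim.* 53(5), 2015. arXiv:1409.6505.

[4] P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers. Reachability of consensus and synchronizing automata. *IEEE Conference on Decision and Control*, 2015. arXiv:1505.00144.

[5] P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers. Tight bounds for deciding convergence of consensus systems. arXiv:1601.04975, 2016.

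[6] A. Condon and D. Hernek. Random walks on colored graphs. *Random Structures & Algorithms* 5(2), 1994.

[7] H. Fernau and A. Krebs. Problems on finite automata and the exponential time hypothesis. *Algorithms* 10(1), 24, 2017.

[8] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63(4), 512–530, 2001.

[9] A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *13th Symposium on Switching and Automata Theory*, 125–129, 1972.

[10] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[11] J. Wolfowitz. Products of indecomposable, aperiodic, stochastic matrices. *Proc. Amer. Math. Soc.* 14, 733–737, 1963.
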